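\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\II}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Global lower bounds for arbitrarily aggressive\\ policy improvement operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Machado and Le Roux gave a global lower bound on the expected return in terms of the divergence from an improved policy $Q^\mu\mu$. This policy is the endpoint $\alpha=1$ of the family $(Q^\mu)^{1/\alpha}\mu$, which leads from \textsc{Reinforce} to greedy improvement. We prove a global lower bound for every $\alpha\in(0,1)$ under the same assumptions, and another for the exponential operator at every temperature. Monotonic improvement in an arbitrary policy class therefore needs no restriction on the step size. With positive rewards and $\alpha$ near $1$, we obtain a bound strictly tighter than the original at every policy that behaves differently from $\mu$. The bounds combine the divergences at different states nonlinearly, and we give matching examples for these nonlinearities. We also determine exactly which improvement operators admit such a bound. Greedy improvement is one of them.
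\end{abstract}

\section{Introduction}

A policy gradient method can be described in two steps. It builds a target that is better than the current policy $\mu$, and it projects the target onto the class $\Pi$ of realizable policies. The second step can undo the first, because a policy in $\Pi$ may approach the target in some states only by moving away from it in others.

\citet[Proposition 6]{ghosh} ruled this out for the target proportional to $Q^\mu\mu$. They showed that its projection objective is, up to sign and a constant, a lower bound on the return that holds for all policies and is tight at $\mu$. They also observed that this target can be very close to $\mu$, and proposed the more aggressive targets $(Q^\mu)^{1/\alpha}\mu$. For these they gave a fixed-point argument but no lower bound. For exponential weights they left the fixed-point property open as well.

Later global bounds also limit the step. For rewards in $[0,1]$, \citet{vaswani} cover the target $(1+\eta A^\mu)\mu$ when $\eta\le 1-\gamma$, and the target $e^{\beta Q^\mu}\mu$ when $\beta\le(1-\gamma)^3/(2\gamma|\mathcal A|)$.

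In this work we remove such limits by changing how the projection combines states. Passing each statewise divergence through a suitable nonlinear function before averaging gives a global lower bound for every $\alpha$ (Proposition~\ref{prop:main}). This is our main result.

We also show that: (a) for positive rewards the new family contains bounds that dominate the original one, and its second-order penalty can be smaller by an arbitrarily large factor; (b) the exponential operator has a similar bound at every $\beta$, with a pointwise optimal nonlinearity; (c) a separable tangent bound exists exactly for the targets that improve on $\mu$ in every state where this is possible. Maximizing the new bounds solves a tabular problem in $O(\log(1/\varepsilon))$ steps, while the original bound needs $\Theta(1/\varepsilon)$ steps in the worst case.

\section{Background}

We work with a finite Markov decision process (MDP) with transition kernel $P$, initial distribution $d_0$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. Rewards lie in $[0,R_{\max}]$ unless we say otherwise. In examples, an action \emph{terminates} if it leads to an absorbing state with one action and no reward. All expectations are exact.

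\subsection{Returns and advantages}

We write $J(\pi)$, $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the expected discounted return, the value functions and the advantage. Let $d^\pi(s)=\sum_t\gamma^t\Pr_\pi(s_t=s)$, $r_t=r(s_t,a_t)$ and $\pi_s=\pi(\cdot|s)$.

The current policy $\mu$ is \emph{positive}, meaning that it gives every action positive probability. After deleting the actions that $\mu$ never takes, this is the support assumption of~\cite{ghosh}. For another policy $\pi$, put
\[
\rho(s,a)=\frac{\pi(a|s)}{\mu(a|s)},\qquad \bar A_\pi(s)=\sum_a\pi(a|s)A^\mu(s,a).
\]
The performance difference identity~\cite{kakade} states that
\begin{equation}\label{eq:pdl}
J(\pi)-J(\mu)=\sum_s d^\pi(s)\bar A_\pi(s).
\end{equation}

\subsection{Polynomial improvement operators}

For $\alpha\in(0,1]$, set $p=1-\alpha$ and $\theta=p/\alpha$. On the set $\mathcal S_+=\{s:V^\mu(s)>0\}$, define
\[
\II_\alpha\mu(a|s)\propto\mu(a|s)Q^\mu(s,a)^{1/\alpha},\qquad q(a|s)=\II_1\mu(a|s)=\frac{\mu(a|s)Q^\mu(s,a)}{V^\mu(s)}.
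\]
Elsewhere, let $\II_\alpha\mu$ agree with $\mu$. The R\'enyi divergence is $D_\alpha(\nu\|\pi)=-\frac1p\log\sum_a\nu(a)^\alpha\pi(a)^p$, with $D_1=\KL$. The \emph{progress} of $\pi$ towards $\nu=\II_\alpha\mu$ at $s\in\mathcal S_+$ is $G_\alpha(s)=D_\alpha(\nu_s\|\mu_s)-D_\alpha(\nu_s\|\pi_s)$. Substituting $\nu$ gives
\begin{equation}\label{eq:G}
G_\alpha(s)=\frac1p\log\sum_a q(a|s)\rho(s,a)^p\quad(\alpha<1),\qquad G_1(s)=\sum_a q(a|s)\log\rho(s,a).
\end{equation}
Terms with zero weight are omitted from all sums. In this notation, the bound of~\cite{ghosh} is
\begin{equation}\label{eq:old}
J(\pi)\ge L_1(\pi):=J(\mu)+\sum_s d^\mu(s)V^\mu(s)\,G_1(s).
\end{equation}

\section{A Lower Bound for Every Polynomial Operator}

We first explain why the obvious extension of Eq.~\ref{eq:old} fails. We then state the new bound and compare it with the original.

\subsection{Average progress does not imply improvement}\label{sec:example}

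Fix $\alpha<1$ and consider two states with two actions each. At the initial state $\sigma_0$, both actions have reward $1$ and probability $1/2$ under $\mu$. The first terminates and the second leads to $\sigma_1$. At $\sigma_1$ both actions terminate. The first has probability $\varepsilon$ and reward $1/(\gamma\varepsilon)$, and the second has no reward.

Let $\pi$ always take the first action, so that $J(\pi)=1<3/2=J(\mu)$. The weights $d^\mu V^\mu$ and the finite number $G_\alpha(\sigma_0)$ do not depend on $\varepsilon$, while $G_\alpha(\sigma_1)=\log(1/\varepsilon)$. Hence $\sum_s d^\mu V^\mu G_\alpha\to\infty$ as $\varepsilon\to0$. The average gives $\pi$ unlimited credit for a state that it never visits.

With $\Pi=\{\mu,\pi\}$ and small $\varepsilon$, minimizing the average divergence thus moves away from the best realizable policy. The same happens with the weights $d^\mu(s)\sum_a\mu(a|s)Q^\mu(s,a)^{1/\alpha}$ of \cite[Proposition~8]{ghosh}, whose proof concerns first-order conditions only.

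\subsection{A global bound for every $\alpha$}

A valid bound must limit the credit that one state can earn. For $c>0$, let
\[
e_c(x)=\frac{1-e^{-cx}}{c}.
\]
We also split the weight of a state according to the time at which its reward arrives:
\[
m_n(s)=\gamma^{n-1}\,\E_\mu\big[r_{n-1}\cdot\#\{u<n:s_u=s\}\big],\qquad \sum_{n\ge1}m_n(s)=d^\mu(s)V^\mu(s).
\]
These weights depend only on trajectories of $\mu$.

\begin{proposition}[Main result]\label{prop:main}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Every policy $\pi$ satisfies
\begin{equation}\label{eq:maina}
J(\pi)\ge\tilde L_\alpha(\pi):=J(\mu)+\sum_s\sum_{n\ge1}m_n(s)\,e_{\theta n}\big(G_\alpha(s)\big).
\end{equation}
\item[(b)] Suppose that $\kappa>0$ and
\begin{equation}\label{eq:kappa}
Q^\mu(s,a)\le(1+\kappa)\,r(s,a)\quad\text{for all }s,a.
\end{equation}
Then every policy $\pi$ satisfies
\begin{equation}\label{eq:mainb}
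J(\pi)\ge L_\alpha(\pi):=J(\mu)+\sum_s d^\mu(s)V^\mu(s)\,\psi\big(G_\alpha(s)\big),
\end{equation}
where, with $y_+=\max(y,0)$,
\[
\psi(x)=\frac{1-(1+\kappa-\kappa e^{px})_+^{1/\alpha}}{\theta\kappa}\ \ge\ e_{\theta\kappa}(x).
\]
\end{enumerate}
Both bounds are concave in $\pi$, have the same value and gradient as $J$ at $\mu$, and are maximized by $\II_\alpha\mu$.
\end{proposition}

All proofs are in the Appendix. Part (a) needs no assumption beyond those of Eq.~\ref{eq:old}. Part (b) uses only $d^\mu$, $Q^\mu$ and the number $\kappa$. If $r\ge R_{\min}>0$, one can take $\kappa=\gamma R_{\max}/((1-\gamma)R_{\min})$. As $\alpha\to1$, both $e_{\theta n}$ and $\psi$ tend to the identity, so Eq.~\ref{eq:old} is the endpoint of both families.

We define the projection of $\II_\alpha\mu$ as a maximizer of the bound over $\Pi$. With $e_{\theta\kappa}$ in place of $\psi$, it reads
\[
\arg\min_{\pi\in\Pi}\sum_s d^\mu(s)V^\mu(s)\exp\Big(\theta\kappa\big[D_\alpha(\nu_s\|\pi_s)-D_\alpha(\nu_s\|\mu_s)\big]\Big),\qquad\nu=\II_\alpha\mu.
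\]
For every $\alpha$ and every class $\Pi$ containing $\mu$, this projection has the two properties sought in \cite[Section~3]{ghosh}. Any policy that does better than $\mu$ on its objective has a larger return, so the projection may be stopped early. If $\mu$ is optimal in $\Pi$, then $\mu$ is a global solution of its own projection problem.

\subsection{The new bound is tighter}

Let $C(\pi)=J(\mu)+\sum_s d^\mu(s)\bar A_\pi(s)$ be the linearization of $J$ at $\mu$. The difference between $C$ and a lower bound is the penalty that the bound charges for moving.

\begin{proposition}\label{prop:tighter}
Assume Eq.~\ref{eq:kappa} and $J(\mu)>0$.
\begin{enumerate}
\item[(a)] Let $K=\log\max_{s\in\mathcal S_+,a}Q^\mu(s,a)/V^\mu(s)$ and $0<1-\alpha\le\frac1{4(1+\kappa)(1+K)}$. Then
\[
J(\pi)\ge L_\alpha(\pi)>L_1(\pi)
\]
for every $\pi$ that differs from $\mu$ on some pair with $d^\mu(s)Q^\mu(s,a)>0$.
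\item[(b)] Suppose that $Q^\mu>0$, and let $\chi=\max_s\sum_a\mu(a|s)\frac{A^\mu(s,a)^2}{Q^\mu(s,a)V^\mu(s)}$. If $0<\kappa\chi<1$ and $\alpha=\sqrt{\kappa\chi}$, then as $\pi\to\mu$,
\[
C(\pi)-L_\alpha(\pi)\le2\sqrt{\kappa\chi}\,\big(C(\pi)-L_1(\pi)\big)+O(\|\pi-\mu\|^3).
\]
\end{enumerate}
\end{proposition}

For rewards in $[1,2]$ and $\kappa=2\gamma/(1-\gamma)$, the factor in (b) is at most $3\|A^\mu\|_\infty\sqrt{1-\gamma}$. The comparison holds in all directions, and hence under any parameterization. Moreover, $L_\alpha$ is finite everywhere, whereas $L_1=-\infty$ once $\pi$ drops an action with $d^\mu Q^\mu>0$.

\subsection{Limits to further improvement}

Proposition~\ref{prop:main} uses one piece of information that Eq.~\ref{eq:old} does not, either the arrival times of the rewards or $\kappa$. Without such information, the original bound is optimal in the following sense.

\begin{proposition}\label{prop:needed}
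Fix $\gamma$. Let $\phi(\mu_s,q_s,\pi_s)$ vanish at $\pi_s=\mu_s$ and be differentiable in $\pi_s$ there. Suppose that
\[
J(\pi)\ge J(\mu)+\sum_s d^\mu(s)V^\mu(s)\,\phi(\mu_s,q_s,\pi_s)
\]
for all MDPs with nonnegative rewards and all positive $\mu,\pi$. Then $\phi(\mu_s,q_s,\pi_s)\le G_1(s)$ whenever $\mu_s$ and $\pi_s$ are positive.
\end{proposition}

Once $\kappa$ is known, $\psi$ is the best possible nonlinearity for aggressive operators on the range below.

\begin{proposition}\label{prop:sharp}
Fix $\kappa>0$ and $\alpha\le\kappa/(1+\kappa)<\gamma$. Suppose that $f(0)=0$ and that Eq.~\ref{eq:mainb} holds with $f$ in place of $\psi$ for all MDPs and policies satisfying Eq.~\ref{eq:kappa}. Then $f(x)\le\psi(x)$ for every $x\ge0$, and for every $x<0$ with $\psi'(x)\ge1$. If $\alpha<\kappa/(1+\kappa)$, this range contains a neighborhood of $0$.
\end{proposition}

\section{Other improvement operators}

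We now turn to the exponential operator and then to arbitrary targets. In the first two subsections, rewards may have either sign.

\subsection{Exponential weights}

The target of MPO~\cite{mpo} and of mirror descent policy optimization~\cite{mdpo} is $\nu(a|s)\propto\mu(a|s)e^{\beta Q^\mu(s,a)}$. We measure progress towards it by
\[
F_\beta(s)=\KL(\mu_s\|\nu_s)-\KL(\pi_s\|\nu_s)=\beta\bar A_\pi(s)-\KL(\pi_s\|\mu_s).
\]
In the example of Section~\ref{sec:example}, $F_\beta(\sigma_1)\to\infty$, so averaging $F_\beta$ is unsafe too.

\begin{proposition}\label{prop:exp}
Let $H=\gamma/(1-\gamma)$. For every $\beta>0$ and every policy $\pi$,
\begin{equation}\label{eq:exp}
J(\pi)\ge J(\mu)+\frac1\beta\sum_s d^\mu(s)\,e_H\big(F_\beta(s)\big).
\end{equation}
The right-hand side is concave in $\pi$, has the same value and gradient as $J$ at $\mu$, and is maximized by $\nu$. Conversely, fix $\beta$ and $\gamma$. If $f(0)=0$ and Eq.~\ref{eq:exp} always holds with $f$ in place of $e_H$, then $f\le e_H$ on $\mathbb R$.
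\end{proposition}

This settles the state-action version of the fixed-point question in \cite[Section~4.1.2]{ghosh}, and adds monotonic improvement. The temperature need not be related to the discount, the number of actions or the size of the rewards.

\subsection{Which operators admit a lower bound?}

Call $L(\pi)=J(\mu)+\sum_s\phi_s(\pi_s)$ a \emph{certificate} for a policy $\nu$ if $L\le J$ everywhere, each $\phi_s$ vanishes and is differentiable at $\mu_s$, and $\nu$ is the unique maximizer of $L$.

\begin{proposition}\label{prop:char}
Suppose that $d^\mu>0$. A policy $\nu$ has a certificate if and only if $\bar A_\nu(s)>0$ wherever $Q^\mu(s,\cdot)$ is not constant, and $\nu_s=\mu_s$ at all other states. In that case the certificate can be chosen finite and concave.
\end{proposition}

The greedy policy qualifies, provided that it keeps $\mu_s$ where all actions tie. So a full step of policy iteration maximizes a concave global lower bound whose gradient at $\mu$ is the policy gradient. The target $\nu\propto e^{\beta Q^\mu}$, which \cite{ghosh} associate with PPO, need not qualify: it has negative advantage when $\mu$ is already close enough to greedy.

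\subsection{The gain from larger steps}

When $\Pi$ contains all policies, each bound is maximized by its target. We can then count iterations. Let $\pi^*$ be a deterministic optimal policy, with actions $a^*(s)$, values $V^*$ and occupancy $d^*$.

\begin{proposition}\label{prop:rates}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1]$, let $\pi_0$ be positive and let $\pi_{k+1}=\II_\alpha\pi_k$. Then
\[
J(\pi^*)-J(\pi_k)\le\frac1{k+1}\sum_s d^*(s)V^*(s)\left[\alpha\log\frac1{\pi_0(a^*(s)|s)}+(1-\alpha)\log\frac{V^*(s)}{V^{\pi_0}(s)}\right].
\]
For $\alpha=1$ and uniform $\pi_0$ on at most $|\mathcal A|$ actions, this is at most $\frac{R_{\max}\log|\mathcal A|}{(1-\gamma)^2(k+1)}$.
\item[(b)] For $0<\varepsilon\le\frac1{8(1-\gamma)}$, there is an MDP with one state, two actions and rewards in $[0,1]$ on which $\II_1$, started from the uniform policy, needs more than $\frac1{8(1-\gamma)^2\varepsilon}$ steps to reach error $\varepsilon$. So does the update $(1+\eta A^\mu)\mu$ with any step sizes $0<\eta\le1-\gamma$.
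\item[(c)] Let $\mu$ be positive, $\Lambda=\max_{s,a}\log(1/\mu(a|s))$, $b=\max_{s,a}A^\mu(s,a)>0$ and $\delta>0$. Let $\nu$ be either $\II_\alpha\mu$ with $\alpha\Lambda\|Q^\mu\|_\infty\le\delta b$, or the exponential target with $\Lambda/\beta\le\delta b$. Then
\[
\|V^*-V^\nu\|_\infty\le(\gamma+\delta)\|V^*-V^\mu\|_\infty.
\]
\end{enumerate}
\end{proposition}

The exponential operator preserves positivity, and so does $\II_\alpha$ when $Q^\mu>0$. Iterating (c) with $\delta=(1-\gamma)/2$ then reaches error $\varepsilon$ in $O\big(\frac1{1-\gamma}\log\frac{R_{\max}}{(1-\gamma)\varepsilon}\big)$ steps. Such tabular rates are known for mirror descent with large steps~\cite{xiao,johnson}, and the proof of (c) is the usual comparison with policy iteration. The new point is that these steps maximize lower bounds, which continue to guarantee improvement when the target is not realizable.

\section{Related Work}

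Lower bounds on the return obtained from Jensen's inequality go back to \citet{dayan}. \citet{toussaint} represent the discounted return as a mixture over reward times, and \citet{leroux} optimizes a sequence of concave lower bounds. Eq.~\ref{eq:old} and the operators $\II_\alpha$ are due to~\cite{ghosh}. Our proof of Proposition~\ref{prop:main}(a) tilts the reward-weighted chain of~\cite{toussaint}. Replacing the logarithm by a power is the idea behind the $\alpha$-EM algorithm~\cite{matsuyama}, and separating a product by the arithmetic--geometric mean inequality is a standard majorization device~\cite{lange}.

The closest extension of Eq.~\ref{eq:old} is that of \citet{vaswani}, which \citet{asad} develop further under the same restriction $\eta\le1-\gamma$. The linear rate in~\cite{asad} depends on action gaps, so it is consistent with Proposition~\ref{prop:rates}(b). Trust-region bounds~\cite{kakade,trpo,achiam} and their recent versions for long horizons~\cite{li,qi} subtract from $C(\pi)$ a penalty whose coefficient is fixed by the problem. Mirror learning~\cite{kuba} allows any penalty strength, but its guarantee rests on improving a regularized advantage in every state, which a restricted class may not permit. Our bounds allow losses in some states to be offset by gains in others. We know of no earlier tangent global bound whose maximizer is the polynomial or exponential target at an arbitrary step size.

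Exponential averages over states also arise in the dual of relative entropy policy search~\cite{reps}, through the variational formula that we use for Proposition~\ref{prop:exp}.

The tabular iteration of $\II_1$ is known as reward-weighted regression or success conditioning. \citet{strupl} prove that it converges, and \citet{brun} bound its iteration complexity in discounted MDPs by $O(\varepsilon^{-c})$ with a problem-dependent $c>1$. Proposition~\ref{prop:rates}(a) lowers the exponent to $1$. Its telescoping argument is modeled on those for the Blahut--Arimoto algorithm~\cite{arimoto} and natural policy gradient~\cite{agarwal}.

\section{Conclusion}

The global lower bound of the operator view extends to the whole path from \textsc{Reinforce} to greedy improvement. An aggressive target is safe under function approximation when the projection limits the credit earned in each state and charges enough for losses.

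The new bounds are concave in the action probabilities, but unlike Eq.~\ref{eq:old} they need not be concave in softmax logits. A very small $\alpha$ also makes the projection reluctant to accept a loss in any state, so the best $\alpha$ depends on $\Pi$. Every $\alpha$ gives a valid bound, so it can be optimized together with $\pi$. Our iteration counts are tabular. Rates for restricted classes, and the effect of estimating $Q^\mu$ from samples, remain open.

\newpage
\appendix

\noindent Expectations over trajectories are under $\mu$. For $\alpha<1$ and $s\in\mathcal S_+$, we write
\[
B(s)=e^{pG_\alpha(s)}=\sum_a q(a|s)\rho(s,a)^p,\qquad g(s)=\frac{B(s)-1}{p},
\]
and we set $g=0$ outside $\mathcal S_+$. Let $w_0=1$ and $w_{t+1}=w_t\,\rho(s_t,a_t)$. Then $\E w_t=1$ and $J(\pi)=\E\sum_t\gamma^tr_tw_{t+1}$. We use the weighted arithmetic--geometric mean inequality
\begin{equation}\label{eq:amgm}
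w^pz^\alpha\le pw+\alpha z\qquad(w,z\ge0),
\end{equation}
in which equality holds when $w=z$.

\section{Lower bounds for polynomial operators}

\subsection{Nonnegative rewards}

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
We may assume that $J(\mu)>0$, since otherwise all $m_n$ vanish.

\emph{Properties of the bound.} Since $e_{\theta n}\le1/(\theta n)$, the series is well defined in $[-\infty,\infty)$. By Eq.~\ref{eq:G}, $G_\alpha(s)$ is concave in $\pi_s$. By its definition as a difference of divergences, it is maximized at $\II_\alpha\mu$. Each $e_c$ is concave and increasing, so $\tilde L_\alpha$ is concave and maximized at $\II_\alpha\mu$.

We have $m_n(s)\le n\gamma^{n-1}R_{\max}$. The series can therefore be differentiated termwise where $\gamma e^{-\theta G_\alpha(s)}<1$, which includes a neighborhood of $\mu$. Since $V^\mu(s)G_\alpha(s)=\bar A_\pi(s)+O(\|\pi-\mu\|^2)$ and $\sum_nm_n=d^\mu V^\mu$, the bound agrees with $J$ to first order at $\mu$.

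\emph{The inequality for positive $\pi$.} Define a killed Markov chain on $\mathcal S_+$. It starts at $s$ with probability $d_0(s)V^\mu(s)/J(\mu)$. At $s$ it selects $a$ with probability $q(a|s)\rho(s,a)^p/B(s)$. It then stops with probability $r(s,a)/Q^\mu(s,a)$, and moves to $s'$ with probability $\gamma P(s'|s,a)V^\mu(s')/Q^\mu(s,a)$. These probabilities sum to one by the Bellman equation.

From each state of $\mathcal S_+$, some path of positive $\mu$-probability reaches a positive reward. The chain follows that path and stops with positive probability. As $\mathcal S_+$ is finite, the chain stops almost surely.

Put $z_t=\exp(-\theta\sum_{u\le t}G_\alpha(s_u))$, which is defined almost surely on $\{r_t>0\}$. Then $z_t^\alpha=\prod_{u\le t}B(s_u)^{-1}$. In the probability that the chain follows $(s_0,a_0,\dots,s_t,a_t)$ and stops, the factors $V^\mu$ and $Q^\mu$ cancel. What remains is the $\mu$-probability of the path times $\gamma^tr_tw_{t+1}^pz_t^\alpha/J(\mu)$. Summing over paths and applying Eq.~\ref{eq:amgm} gives
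\[
J(\mu)=\E\sum_t\gamma^tr_tw_{t+1}^pz_t^\alpha\le pJ(\pi)+\alpha\,\E\sum_t\gamma^tr_tz_t.
\]
Because $1/p=1+1/\theta$, this is equivalent to
\[
J(\pi)\ge J(\mu)+\E\sum_t\gamma^tr_t\,\frac{1-z_t}{\theta}.
\]
Convexity of the exponential gives $z_t\le\frac1{t+1}\sum_{u\le t}e^{-\theta(t+1)G_\alpha(s_u)}$, so
\[
\frac{1-z_t}\theta\ge\sum_{u\le t}e_{\theta(t+1)}\big(G_\alpha(s_u)\big).
\]
Grouping terms by $n=t+1$ and $s=s_u$ yields Eq.~\ref{eq:maina}. The regrouping is valid because the positive parts contribute at most $J(\mu)/\theta$.

\emph{General $\pi$.} Apply the inequality to $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\mu$. By concavity, $J(\pi_\varepsilon)\ge(1-\varepsilon)\tilde L_\alpha(\pi)+\varepsilon J(\mu)$. Let $\varepsilon\to0$ and use the continuity of $J$.
\end{proof}

\subsection{Rewards comparable to values}

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
Let $u_t=(w_t^p-1)/p$, so that $u_0=0$ and $\E|u_t|\le2/p$. The Bellman equation, followed by averaging over $a_t$ given the history up to $s_t$, gives
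\[
\E\big[(r_t+\gamma V^\mu(s_{t+1}))u_{t+1}\big]=\E\big[Q^\mu(s_t,a_t)u_{t+1}\big]=\E\big[V^\mu(s_t)\big(u_t+w_t^pg(s_t)\big)\big].
\]
Multiply by $\gamma^t$ and sum. The terms $\gamma^t\E[V^\mu(s_t)u_t]$ telescope, leaving
\[
\E\sum_t\gamma^tr_tu_{t+1}=\E\sum_t\gamma^tV^\mu(s_t)w_t^pg(s_t).
\]
Define $h(w)=w-1-(w^p-1)/p$. Then $h\ge0$ by Eq.~\ref{eq:amgm}, $h(1)=h'(1)=0$, and $w_t=1+u_t+h(w_t)$. We obtain the identity
\begin{equation}\label{eq:identity}
J(\pi)-J(\mu)=\E\sum_t\gamma^t\big[V^\mu(s_t)w_t^pg(s_t)+r_th(w_{t+1})\big].
\end{equation}

Eq.~\ref{eq:kappa} says that $r(s,a)\ge\frac\gamma\kappa\sum_{s'}P(s'|s,a)V^\mu(s')$. The weight $w_{t+1}$ is determined before $s_{t+1}$ is drawn, so $\E[r_th(w_{t+1})]\ge\frac\gamma\kappa\E[V^\mu(s_{t+1})h(w_{t+1})]$. Shifting the index and using $h(w_0)=0$,
\[
J(\pi)-J(\mu)\ge\E\sum_t\gamma^tV^\mu(s_t)\Big[w_t^pg(s_t)+\frac{h(w_t)}\kappa\Big].
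\]
For $s\in\mathcal S_+$ put $y=1+\kappa-\kappa B(s)=1-p\kappa g(s)$. By Eq.~\ref{eq:amgm} with $z=y_+^{1/\alpha}$, every $w\ge0$ satisfies
\begin{equation}\label{eq:inf}
w^pg(s)+\frac{h(w)}\kappa=\frac1\kappa\Big(w-\frac{yw^p}p+\frac1\theta\Big)\ge\frac{1-y_+^{1/\alpha}}{\theta\kappa}=\psi\big(G_\alpha(s)\big),
\end{equation}
with equality at $w=y_+^{1/\alpha}$. This proves Eq.~\ref{eq:mainb}.

The inequality $\psi\ge e_{\theta\kappa}$ follows from $1+\kappa-\kappa e^{px}\le1-\kappa px\le e^{-\kappa px}$. The quantity $\psi(G_\alpha(s))$ is a concave nondecreasing function of $B(s)$, and $B(s)$ is concave in $\pi_s$ and maximized at $\II_\alpha\mu$. Hence $L_\alpha$ is concave and maximized there too. Finally,
\begin{equation}\label{eq:dpsi}
\psi'(x)=e^{px}(1+\kappa-\kappa e^{px})_+^{\theta},\qquad\psi(0)=0,\quad\psi'(0)=1,\quad\psi''(0)=p(1-\theta\kappa),
\end{equation}
so $L_\alpha$ agrees with $J$ to first order at $\mu$.
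\end{proof}

\section{Comparison with the original bound}

\begin{proof}[Proof of Proposition~\ref{prop:tighter}]
(a) Jensen's inequality gives $G_1(s)\le G_\alpha(s)\le\log\sum_aq(a|s)\rho(s,a)\le K$. The hypothesis gives $\theta\kappa\le1/3$, $pK\le1/4$ and $\kappa pK\le1/4$.

Write $B=e^{px}$. For $x<0$, Eq.~\ref{eq:dpsi} yields $\psi'(x)\le Be^{\theta\kappa(1-B)}\le Be^{1-B}<1$. For $0<x\le K$, we have $B-1\le\frac43px$ and $\kappa(B-1)\le\frac13$. Since $\log(1-z)\ge-\frac32z$ on $[0,\frac13]$,
\[
\log\psi'(x)\ge px-\tfrac32\theta\kappa(B-1)\ge px(1-2\theta\kappa)>0.
\]
Thus $\psi(x)>x$ for every nonzero $x\le K$. This includes $x=-\infty$, where $\psi$ is finite.

It follows that $\psi(G_\alpha(s))\ge G_1(s)$, with equality only if $G_\alpha(s)=G_1(s)=0$. By the equality case of Jensen's inequality, this forces $\rho(s,a)=1$ whenever $q(a|s)>0$. Summing over states proves (a).

(b) Fix $s$, put $v(a)=\rho(s,a)-1$, and let $\E_q$ denote the average under $q_s$. Expanding Eq.~\ref{eq:G} gives $G_\alpha=\E_qv-\frac\alpha2\E_qv^2-\frac p2(\E_qv)^2+O(\|v\|^3)$. By Eq.~\ref{eq:dpsi},
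\begin{align*}
\psi(G_\alpha)&=\E_qv-\frac\alpha2\E_qv^2-\frac{p^2\kappa}{2\alpha}(\E_qv)^2+O(\|v\|^3),\\
G_1&=\E_qv-\frac12\E_qv^2+O(\|v\|^3).
\end{align*}
Here $V^\mu(s)\E_qv=\bar A_\pi(s)$. Since $\sum_a\mu v=0$, the Cauchy--Schwarz inequality gives
\[
(\E_qv)^2=\Big(\sum_a(q-\mu)v\Big)^2\le\sum_a\frac{(q-\mu)^2}q\cdot\E_qv^2\le\chi\,\E_qv^2.
\]
The quadratic penalty in $\psi(G_\alpha)$ is therefore at most $\alpha+\kappa\chi/\alpha=2\sqrt{\kappa\chi}$ times that in $G_1$. Multiply by $d^\mu V^\mu$ and sum.
\end{proof}

\section{Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
A \emph{gate with ratio} $x\in(0,2)$ is a state with two actions that are equally likely under $\mu$. The first has positive $Q^\mu$ and probability $x/2$ under $\pi$. The second terminates with no reward. At a gate, $q_s=(1,0)$, so $\phi$ is a function $f(x)$ of the ratio alone.

In an MDP consisting of one gate whose first action terminates with a reward, $J(\pi)=xJ(\mu)$. Hence $f(x)\le x-1$. As $f(1)=0$ and $f$ is differentiable at $1$, we get $f'(1)=1$.

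Now fix distributions $(\mu_a),(q_a),(\pi_a)$, with $\mu_a,\pi_a>0$, and put $\rho_a=\pi_a/\mu_a$. Use $(\mu_a)$ and $(\pi_a)$ at the initial state $\sigma_0$. An action with $q_a=0$ terminates with no reward. An action with $q_a>0$ leads to its own chain of $N$ gates with ratio $\rho_a^{-1/N}$, which is less than $2$ for large $N$. The only reward in a chain is paid on passing its last gate, after which the process terminates. Scale this reward so that $Q^\mu(\sigma_0,a)=q_a/\mu_a$.

The ratios along each rewarded path multiply to one, so $J(\pi)=J(\mu)=1$. Every gate in chain $a$ has $d^\mu V^\mu=q_a$. The assumed bound becomes
\[
0\ge\phi\big((\mu_a),(q_a),(\pi_a)\big)+\sum_aq_aNf(\rho_a^{-1/N}).
\]
As $N\to\infty$, the sum tends to $-\sum_aq_a\log\rho_a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix a real $x\ne0$, and put $B=e^{px}$ and $g=(B-1)/p$. Call a positive number $w\ne1$ \emph{admissible} if $\lambda:=(B-1)/(w^{-p}-1)$ lies in $(0,1]$. We claim that every admissible $w$ satisfies
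\begin{equation}\label{eq:claim}
f(x)\le w^pg+h(w)/\kappa.
\end{equation}

Take an initial state $\sigma_0$ and a state $\sigma_1$, each with three actions. The action \emph{go} pays $\gamma/\kappa$ and leads to $\sigma_1$. The action \emph{cash} pays $M$ and terminates. The action \emph{quit} pays nothing and terminates. Put $c=\gamma(1+1/\kappa)>1$ and $\rho_\delta=\big((1-\delta w^p)/(1-\delta)\big)^{1/p}$, and define the policies by
\[
\begin{array}{c|cc|cc}
&\mu(\text{go})&\mu(\text{cash})&\rho(\text{go})&\rho(\text{cash})\\\hline
\sigma_0&\delta/c&(1-\delta)/M&w&\rho_\delta\\
\sigma_1&(1-\lambda)/c&\lambda/M&1&1/w
\end{array}
\]
Both policies put their remaining mass on \emph{quit}. This mass is positive for small $\delta$ and large $M$.

The Bellman equations give $V^\mu(\sigma_0)=V^\mu(\sigma_1)=1$ and $Q^\mu(\cdot,\text{go})=c$, so Eq.~\ref{eq:kappa} holds. Also $B(\sigma_0)=\delta w^p+(1-\delta)\rho_\delta^p=1$ and $B(\sigma_1)=1-\lambda+\lambda w^{-p}=B$. Thus $G_\alpha(\sigma_0)=0$ and $G_\alpha(\sigma_1)=x$.

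We have $w_t=w$ whenever $s_t=\sigma_1$. In Eq.~\ref{eq:identity}, the rewards of \emph{go} therefore contribute $d^\mu(\sigma_1)h(w)/\kappa$. Cashing at $\sigma_1$ returns the weight to $1$ and contributes nothing. Hence
\[
d^\mu(\sigma_1)f(x)\le J(\pi)-J(\mu)=d^\mu(\sigma_1)\big[w^pg+h(w)/\kappa\big]+(1-\delta)h(\rho_\delta).
\]
Since $h(\rho_\delta)=O(\delta^2)$ and $d^\mu(\sigma_1)\ge\gamma\delta/c$, letting $\delta\to0$ proves Eq.~\ref{eq:claim}.

It remains to reach the equality case of Eq.~\ref{eq:inf}. Put $y=1+\kappa-\kappa B$. If $y\le0$, then $B>1$, all small $w$ are admissible, and we let $w\to0$. If $y>0$, take $w=y^{1/\alpha}$, so that $Bw^p=\psi'(x)$.
\begin{itemize}
\item For $x>0$, we have $w<1$, and $w$ is admissible exactly when $\psi'(x)\le1$. This holds because $\theta\kappa\ge1$ gives $\psi'(x)\le Be^{-\theta\kappa(B-1)}\le1$.
\item For $x<0$, we have $w>1$, and $w$ is admissible exactly when $\psi'(x)\ge1$.
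\end{itemize}
Finally, if $\theta\kappa>1$ then $\psi''(0)<0$, so $\psi'\ge1$ on an interval to the left of $0$.
\end{proof}

\section{Lower bounds for other operators}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
\emph{The bound.} The distribution $\bar d^\pi=(1-\gamma)d^\pi$ satisfies
\[
\bar d^\pi(s')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}\bar d^\pi(s)\pi(a|s)P(s'|s,a),
\]
and likewise for $\mu$. Let $D=\KL(\bar d^\pi\|\bar d^\mu)$, which is finite because $\mu$ is positive. Joint convexity, data processing and the chain rule give $D\le\gamma\big(D+\E_{\bar d^\pi}\KL(\pi_s\|\mu_s)\big)$. Thus $\E_{\bar d^\pi}\KL(\pi_s\|\mu_s)\ge D/H$.

The Donsker--Varadhan inequality states that $\E_{\bar d^\pi}X+D\ge-\log\E_{\bar d^\mu}e^{-X}$ for every real function $X$ of the state. With Eq.~\ref{eq:pdl} and $-\log y\ge1-y$, it yields
\[
\beta(1-\gamma)\big(J(\pi)-J(\mu)\big)\ge\E_{\bar d^\pi}F_\beta+\frac DH\ge-\frac1H\log\E_{\bar d^\mu}e^{-HF_\beta}\ge\E_{\bar d^\mu}e_H(F_\beta).
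\]
This is Eq.~\ref{eq:exp}. The stated properties hold because $e_H$ is concave and increasing with $e_H(0)=0$ and $e_H'(0)=1$, while $F_\beta(s)$ is concave, is maximized at $\nu_s$, and equals $\beta\bar A_\pi(s)$ to first order.

\emph{Optimality.} Fix $x\ne0$ and put $w=e^{-Hx}$. Let $\sigma_1$ be an absorbing state with two actions of rewards $\pm c$. There, $\mu$ is uniform and $\pi=(\frac12+\delta,\frac12-\delta)$. Then $V^\mu(\sigma_1)=0$ and $\bar A_\pi(\sigma_1)=2\delta c$. Choose $c$ so that $F_\beta(\sigma_1)=x$.

At the initial state $\sigma_0$, one action pays $c'$ and leads to $\sigma_1$. It has probability $\delta$ under $\mu$ and $\delta w$ under $\pi$. The other action terminates with no reward. Since $\bar A_\pi(\sigma_0)=\delta(w-1)c'$, we can choose $c'$ so that $F_\beta(\sigma_0)=0$.

Let $k_i=\KL(\pi_{\sigma_i}\|\mu_{\sigma_i})$. We have $d^\mu(\sigma_1)=H\delta$ and $d^\pi(\sigma_1)=H\delta w$. The assumed bound and Eq.~\ref{eq:pdl} give
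\[
H\delta f(x)\le\beta\big(J(\pi)-J(\mu)\big)=k_0+H\delta w(x+k_1).
\]
As $\delta\to0$, we have $k_1\to0$ and $k_0/\delta\to w\log w-w+1$. Hence
\[
f(x)\le wx+\frac{w\log w-w+1}H=\frac{1-w}H=e_H(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
\emph{Necessity.} Since $L$ is separable, $\nu_s$ is the unique maximizer of $\phi_s$. Suppose that $\nu_s\ne\mu_s$, and let $\pi'$ equal $\nu$ at $s$ and $\mu$ elsewhere. By Eq.~\ref{eq:pdl},
\[
0<\phi_s(\nu_s)\le J(\pi')-J(\mu)=d^{\pi'}(s)\bar A_\nu(s).
\]
So $\bar A_\nu(s)>0$, which is impossible if $Q^\mu(s,\cdot)$ is constant.

Now suppose that $Q^\mu(s,\cdot)$ is not constant. The function $J-L$ is minimized at the interior point $\mu$. The derivative of $\phi_s$ at $\mu_s$ in the direction $\pi_s-\mu_s$ therefore equals that of $J$, namely $d^\mu(s)\bar A_\pi(s)$. It is positive for some $\pi_s$. Hence $\nu_s\ne\mu_s$, and $\bar A_\nu(s)>0$ as above.

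\emph{Sufficiency.} Choose $\beta$ so large that $\beta\bar A_\nu(s)>\KL(\nu_s\|\mu_s)$ wherever $Q^\mu(s,\cdot)$ is not constant. Let $f_s(\pi_s)=d^\mu(s)e_H(F_\beta(s))/\beta$ be the summand in Eq.~\ref{eq:exp}.

Where $Q^\mu(s,\cdot)$ is constant, take $\phi_s=f_s$. There $F_\beta(s)=-\KL(\pi_s\|\mu_s)$, so the unique maximizer is $\mu_s=\nu_s$. At the other states $f_s(\nu_s)>0$, and we take
\[
\phi_s(\pi_s)=\min\Big\{f_s(\pi_s),\ f_s(\nu_s)\big(1-\tfrac14\|\pi_s-\nu_s\|_2^2\big)\Big\}.
\]
This function is finite and concave, and its unique maximizer is $\nu_s$. The second argument is at least $f_s(\nu_s)/2>0$, while $f_s(\mu_s)=0$. So $\phi_s=f_s$ near $\mu_s$, and $\phi_s$ vanishes and is differentiable at $\mu_s$. Finally, $\phi_s\le f_s$ for every $s$, so $L\le J$ by Proposition~\ref{prop:exp}.
\end{proof}

\section{Iteration counts}

Let $\mu$ be any policy and $\nu=\II_\alpha\mu$. At a state with $V^\mu(s)>0$, put $Z=\sum_a\mu\,(Q^\mu)^{1/\alpha}$, $M=Z^\alpha$ and $T=\sum_a\nu\,Q^\mu$. We claim that
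\begin{equation}\label{eq:means}
V^\mu\le M\le T\le V^\nu,\qquad M\le(V^\mu)^\alpha T^{1-\alpha}.
\end{equation}
Jensen's inequality gives $V^\mu\le M$. Since $1/\alpha=\alpha+(1-\alpha)(1+1/\alpha)$, H\"older's inequality gives $Z\le(V^\mu)^\alpha(ZT)^{1-\alpha}$, which is the last claim. For $\alpha<1$, these two facts imply $M\le T$. For $\alpha=1$, $M\le T$ is the Cauchy--Schwarz inequality. Thus the Bellman operator of $\nu$ does not decrease $V^\mu$ at any state. Iterating this monotone operator gives $T\le V^\nu$.

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
(a) Write $V_k$ and $Q_k$ for the values of $\pi_k$. Since $\pi_0$ is positive, $V_0$ and $V^*$ have the same support. By Eq.~\ref{eq:means}, $V_k$ is nondecreasing in $k$, so it has this support too. On this support, $Q_k(s,a^*)>0$ and hence $\pi_k(a^*|s)>0$ for all $k$, where $a^*=a^*(s)$. The update rule and Eq.~\ref{eq:means} give
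\begin{equation}\label{eq:telescope}
\log\frac{Q_k(s,a^*)}{V_k(s)}\le\alpha\log\frac{\pi_{k+1}(a^*|s)}{\pi_k(a^*|s)}+(1-\alpha)\log\frac{V_{k+1}(s)}{V_k(s)}.
\end{equation}

Let $U_k=V^*\log(V^*/V_k)$ on the support and $U_k=0$ elsewhere. Then $U_k\ge V^*-V_k$. Expand $V^*(s)$ and $Q_k(s,a^*)$ by the Bellman equation and apply the log-sum inequality. The two expansions have the same reward term, so
\[
V^*(s)\log\frac{V^*(s)}{Q_k(s,a^*)}\le\gamma\sum_{s'}P(s'|s,a^*)U_k(s').
\]
Therefore $U_k(s)\le V^*(s)\log\frac{Q_k(s,a^*)}{V_k(s)}+\gamma\sum_{s'}P(s'|s,a^*)U_k(s')$. Unrolling along $\pi^*$,
\[
J(\pi^*)-J(\pi_k)\le\sum_sd^*(s)V^*(s)\log\frac{Q_k(s,a^*)}{V_k(s)}.
\]
Sum over the first $k+1$ iterates. The right-hand side of Eq.~\ref{eq:telescope} telescopes, with $\pi_{k+1}\le1$ and $V_{k+1}\le V^*$. The gaps on the left are nonincreasing, which proves (a). The special case follows from $\sum_sd^*V^*\le R_{\max}/(1-\gamma)^2$.

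(b) Give the two actions rewards $1$ and $1-\Delta$, where $\Delta=4(1-\gamma)\varepsilon\le1/2$. One step of $\II_1$ multiplies the odds of the better action by $1+\Delta/Q^\mu(2)$. One step of the other update multiplies them by $1+\eta\Delta/(1+\eta A^\mu(2))$. Since $Q^\mu(2)\ge\frac1{2(1-\gamma)}$ and $A^\mu(2)\ge-\frac12$, both factors are at most $1+2(1-\gamma)\Delta$.

After $k\le1/(8(1-\gamma)^2\varepsilon)$ steps, the odds are at most $e$. The gap is then at least $\Delta/((1-\gamma)(1+e))>\varepsilon$.

(c) For $\II_\alpha$, keeping only a greedy action in $Z$ gives
\[
T\ge M\ge e^{-\alpha\Lambda}\max_aQ^\mu\ge\max_aQ^\mu-\delta b.
\]
At states with $V^\mu=0$, all $Q^\mu(s,a)$ vanish and the conclusion $V^\nu\ge\max_aQ^\mu-\delta b$ is trivial. For the exponential target,
\[
\sum_a\nu\,Q^\mu=\frac1\beta\Big(\log\sum_a\mu\,e^{\beta Q^\mu}+\KL(\nu_s\|\mu_s)\Big)\ge\max\Big\{V^\mu,\ \max_aQ^\mu-\frac\Lambda\beta\Big\},
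\]
and $V^\nu\ge\sum_a\nu\,Q^\mu$ by the same monotonicity argument as before.

In both cases $V^\nu\ge\max_aQ^\mu-\delta b$ at every state. The result follows from $V^*-\max_aQ^\mu\le\gamma\|V^*-V^\mu\|_\infty$ and $b\le\|V^*-V^\mu\|_\infty$.
\end{proof}

\end{document}
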